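\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Span}{span}

\title{\bfseries The Learning Rate of Low-Rank Preference Bandits\\ and the Power of Large Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\epsilon,\delta)$-PAC identification of the best of $n$ items from subsetwise winner feedback, when the utilities are Gaussian with an unknown correlation matrix of rank $r$. Rates faster than $n/\epsilon^2$ were known for block-structured correlations. We show that no block structure is needed. Suppose $r\ge6$, the scores are bounded, and some $r+1$ items have well-conditioned factor loadings. Then $O(n^{1-4/(r+1)}\epsilon^{-2}\log(n/\delta))$ queries suffice, after a pre-processing step whose cost is polynomial in $n$ and independent of $\epsilon$. We also prove a lower bound of $\Omega(n^{1-4/(r-1)}\epsilon^{-2}\log(1/\delta))$, so the optimal rate at high accuracy is $n^{1-4/r+O(1/r^2)}/\epsilon^2$. Large subsets are essential for this rate: for $r\ge8$, every learner with bounded subset size is slower by a power of $n$. Finally, for a known correlation matrix of any rank and for every subset size, we give an explicit quantity that determines the high-accuracy sample complexity up to logarithmic factors.
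\end{abstract}

\section{Introduction}

We study how fast the best of $n$ items can be learned when their random utilities are driven by $r$ common Gaussian factors. In each round the learner offers at most $k$ items and is told only which of them won. With probability $1-\delta$, it must return an item whose mean utility is within $\epsilon$ of the best.

In the Plackett--Luce model this takes about $n/\epsilon^2$ rounds, whatever the value of $k$ \citep{SG19}. \citet{GS22} asked how correlation changes the picture. Does low rank give a faster rate, even if the correlations are unknown? What is gained by playing larger subsets? And how should correlation be measured? They obtained a faster rate for \emph{Block-Rank} models, in which any two noise variables are either identical or independent. There, subsets of size three already give the optimal rate as $\epsilon\to0$, up to logarithms. For general low-rank models they showed that the best item need not be the most frequent winner of a subset, and they obtained no faster rate.

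The following heuristic suggests what to expect. A rank-$r$ correlation matrix places the items on the unit sphere of $\R^r$. If they are evenly spread, neighbours are at distance $d\approx n^{-1/(r-1)}$, and a duel between neighbours is decided by a margin of about $d$. A play of the whole pool is decided by a margin of about $d^2$, because a linear function on a sphere is flat to first order at its maximum. A contest with margin $h$ reveals an advantage of $\epsilon$ after $h^2/\epsilon^2$ repetitions. This points to a cost of $nd^4/\epsilon^2$.

There are three obstacles. The items can be placed arbitrarily. A winning probability depends on many unknown scores at once. Also, an error of order $\epsilon$ in the correlations can hide an advantage of $\epsilon$, so the correlations cannot be learned cheaply in advance. We overcome all three. Our results, for fixed $r$, are as follows.

(1) For $r\ge6$, the best item can be learned with $O\big((n^{1-4/(r+1)}\epsilon^{-2}+n^{O(1)})\log(n/\delta)\big)$ queries, without knowledge of the correlations (Thm.~\ref{thm:main}, Sec.~\ref{sec:ub}). We assume bounded scores and a nondegeneracy condition on $r+1$ of the items. The other loadings are arbitrary.

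(2) For small $\epsilon$, every learner needs $\Omega(n^{1-4/(r-1)}\epsilon^{-2}\log(1/\delta))$ queries, even if it knows the correlations (Thm.~\ref{thm:lb}, Sec.~\ref{sec:lb}). Thus rank $r$ saves a factor $n^{4/r+O(1/r^2)}$.

(3) With subsets of size at most $k$, the cost is $\Omega(n^{1-3/(r-1)}k^{-1}\epsilon^{-2}\log(1/\delta))$. So for $r\ge8$ the optimal rate requires subsets of size polynomial in $n$ (Cor.~\ref{cor:sep}), in contrast to the Block-Rank model.

(4) For every correlation matrix $\Sigma$ without perfectly correlated pairs and every $k$, we define an \emph{effective number of items} $\kappa_k(\Sigma)$. When $\Sigma$ is known, the sample complexity as $\epsilon\to0$ is $\kappa_k(\Sigma)/\epsilon^2$ up to logarithmic factors (Thm.~\ref{thm:known}, Sec.~\ref{sec:gen}).

Like the bounds of \citet{GS22}, these are improvements in the regime where $\epsilon$ is small in terms of $n$. They concern the number of queries, and we make no claim about running time.

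{\bf Related Works.} Best-item learning with independent noise is studied by \citet{SG19,SG20}, and ranking under log-concave noise by \citet{AMM26}. \citet{CDFM25} show that a full-rank correlated probit model can be identified and estimated from triples, but not from pairs. Our pre-processing step uses the same mechanism. \citet{SBV23} adapt to an unknown covariance when numerical rewards are observed. In econometrics, utilities of low rank appear in the pure characteristics model, and \citet{BLP04} show that its sample size requirements differ from those of logit models.

Our algorithm uses optimal experimental design \citep{KW60}, which \citet{LO26} apply to logit assortments. We bound the value of the design with a maximum-volume selection taken from work on restricted invertibility \citep{NY17}. A similar combination of duality and restricted invertibility appears in discrepancy theory \citep{NT15}. Our peeling lemma is related to results on large subsets in convex position \citep{AKP89,V92,BD22}. Those results concern point sets of nearly maximal density, whereas we must also handle sparse and fractal sets.

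\section{Preliminaries}

{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, and also for cardinality, area or volume. The standard Gaussian density on $\R^r$ is $\varphi$. The one-dimensional density and distribution function are $\phi$ and $\Phi$. The positive constants $c,C$ may change from line to line. They depend only on $r$ and on the parameter $\lambda$ below, unless stated otherwise.

\subsection{Low Rank Subset Choice Models}

Item $a\in[n]$ has a \emph{score} $\mu_a$ and a unit vector $v_a\in\R^r$, called its \emph{loading}. In each round a fresh $g\sim\mathcal N(0,I_r)$ is drawn, and the utility of $a$ is
\[
X_a(g)=\mu_a+\ip{v_a}{g}.
\]
The item of the played set with the largest utility wins, with ties broken uniformly. The correlation matrix is $\Sigma_{ab}=\ip{v_a}{v_b}$, and every correlation matrix of rank at most $r$ has this form. This is the Gaussian, unit-variance case of the low-rank model of \citet{GS22}.

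Write $\theta=(\mu_a,v_a)_{a\in[n]}$ and $d_{ab}=|v_a-v_b|$. Let $p_a(S;\theta)$ be the probability that $a$ wins $S$. We use the same notation when the loadings are not unit vectors. A set is \emph{$\ell$-separated} if $d_{ab}\ge\ell$ for all its pairs.

\begin{defn}[Nondegenerate instances]
A \emph{$\lambda$-frame} is a set of $r+1$ items whose loadings span a simplex containing a ball of radius $\lambda$. The class $\Theta_\lambda$ consists of all instances with $\mu\in[0,1]^n$ that have a $\lambda$-frame.
\end{defn}

The condition says that each of the $r$ factors has a visible effect on some comparison. The learner is not told which items form a frame.

{\bf Cells and walls.} Playing $S$ divides $\R^r$ into convex \emph{cells} $K_a(S)=\{g:X_a(g)=\max_{b\in S}X_b(g)\}$. They meet along \emph{walls} $F_{ab}(S)=K_a(S)\cap K_b(S)$, on which we integrate with respect to surface measure. A perturbation $f$ of $\theta$ adds an affine function $f_a(g)$ to each $X_a(g)$. We write $|f_a|$ for the norm of its coefficient vector.

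\begin{lem}\label{lem:walls}
Let $\theta^0$ have unit loadings and scores in $[0,1]$. Let $S$ be $\ell$-separated under $\theta^0$, where $\ell\le1$.

(a) Under $\theta^0$, we have $\sum_{\{a,b\}\subseteq S}d_{ab}\int_{F_{ab}(S)}(1+|g|)\varphi\le C$.

(b) On the box $\|\theta-\theta^0\|_\infty\le\Delta$, where $\Delta\le c\ell^2$, the function $p_a(S;\cdot)$ is continuously differentiable, with
\begin{equation}\label{eq:der}
Dp_a(S)[f]=\sum_{b\in S\setminus\{a\}}\frac1{d_{ab}}\int_{F_{ab}(S)}(f_a-f_b)\,\varphi .
\end{equation}
Moreover, $|p_a(S;\theta)-p_a(S;\theta^0)|+\|\nabla p_a(S;\theta)-\nabla p_a(S;\theta^0)\|_1\le Cn^2\ell^{-3}\Delta^{1/4}$.
\end{lem}

The proof is in Appendix~\ref{app:walls}.

\section{Problem Setting}

In each round the learner chooses a set of at most $k$ items, depending on the past, and observes its winner.

\subsection{Correctness and Sample Complexity}

Item $a$ is \emph{$\epsilon$-optimal} if $\mu_a>\max_b\mu_b-\epsilon$. An algorithm is \emph{$(\epsilon,\delta)$-PAC} on a class if, on every instance of the class, it stops almost surely and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Its sample complexity is the supremum over the class of the expected number of rounds. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/8$.

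{\bf Knockout.} We use the following standard routine. Suppose that all distances in a set $A$ are at most $D$, and put $\gamma=\Phi(\epsilon/D)-1/2$. Let each item in turn challenge the current champion. Estimate its winning probability with error less than $\gamma/2$, and let it take over if the estimate is at least $(1+\gamma)/2$. Since $p_a(\{a,b\})=\Phi((\mu_a-\mu_b)/d_{ab})$, the champion's score never decreases, and a challenger that is better by $\epsilon$ always takes over. Both statements also hold when $d_{ab}=0$. By Hoeffding's inequality,
\[
O\big(|A|(1+D^2/\epsilon^2)\log(|A|/\delta)\big)
\]
duels find an $\epsilon$-optimal item of $A$ with probability $1-\delta$.

\section{Characterization Result: General Correlated Choice Model}\label{sec:gen}

In this section $\Sigma$ is known, its rank is arbitrary, and its loadings are distinct. Scores may be any real numbers or $-\infty$, provided one is finite.

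\begin{defn}[Effective number of items]
With all scores equal, let $q_a(S)=\partial p_a(S)/\partial\mu_a$ and
\[
\cI(S)=\sum_{a\in S}\frac{q_a(S)^2}{p_a(S)},\qquad
\kappa_k(\Sigma)=\max_{P\subseteq[n],\,|P|\ge2}\ \frac{|P|}{\max_{S\subseteq P,\,|S|\le k}\cI(S)} .
\]
\end{defn}

Here $p_a(S)>0$, because $v_a$ is an interior point of $K_a(S)$. The number $\cI(S)$ measures how well one play of $S$ detects a change in a \emph{single} score when all other scores are known. The next theorem shows that not knowing the other scores costs only logarithmic factors.

\begin{thm}[Known correlations]\label{thm:known}
Let $2\le k\le n$, and let $T(\epsilon,\delta)$ be the optimal sample complexity over all score vectors. For an absolute constant $C$,
\[
\frac{\kappa_k(\Sigma)}4\log\frac1{4\delta}\le\liminf_{\epsilon\to0}\epsilon^2T(\epsilon,\delta)\le\limsup_{\epsilon\to0}\epsilon^2T(\epsilon,\delta)\le C\kappa_k(\Sigma)\log^2n\,\log\frac n\delta .
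\]
\end{thm}

The upper bound rests on two lemmas, which we state generally enough to cover unknown loadings. Fix a reference parameter $\theta^0$, a set $\cJ$ of \emph{free} coordinates, and a number $\eta>0$. The other coordinates are known to agree with $\theta^0$. Fix also a family $\cS$ of subsets, each with distinct loadings. Evaluate probabilities and gradients at $\theta^0$, with gradients taken in the free coordinates. For a distribution $\pi$ on $\cS$, put
\[
Q_S=\sum_{a\in S}\frac{\nabla p_a(S)\nabla p_a(S)^\top}{p_a(S)+\eta},\qquad M_\pi=\E_{S\sim\pi}Q_S .
\]
For Euclidean vectors $x=(x_i)_{i\in\cJ}$, write $Dp_a(S)[x]=\sum_i\partial_ip_a(S)\,x_i$. Call $x$ \emph{quiet} if
\[
\sum_{a\in S}\frac{|Dp_a(S)[x]|^2}{p_a(S)+\eta}\le1\qquad\text{for all }S\in\cS .
\]
One can think of $x$ as a random perturbation that no query detects well. For nonempty $J\subseteq\cJ$, let
\[
\sep(J)=\min_{i\in J}\dist\big(x_i,\Span\{x_{i'}:i'\in J\setminus\{i\}\}\big).
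\]

\begin{lem}[Design]\label{lem:design}
Suppose that $\sep(J)\le b_{|J|}$ for every quiet $x$ and every nonempty $J$. Then there is a distribution $\pi$ such that $M_\pi$ is invertible and
\[
\max_i(M_\pi^{-1})_{ii}\le4\Big(\sum_{j=1}^{|\cJ|}\frac{b_j}{\sqrt j}\Big)^2 .
\]
\end{lem}

\begin{lem}[Estimation]\label{lem:est}
Suppose that $\max_i(M_\pi^{-1})_{ii}\le N$. Suppose also that the true parameter lies in a known box on which, for all $a\in S\in\cS$, the function $p_a(S;\cdot)$ is continuously differentiable and
\[
|p_a(S;\theta)-p_a(S)|\le\eta,\qquad\|\nabla p_a(S;\theta)-\nabla p_a(S)\|_1\le\tfrac12\sqrt{\eta/(nN)} .
\]
Then $O\big((1+N/\epsilon^2)\log(|\cJ|/\delta)\big)$ queries drawn from $\pi$ estimate all free coordinates to within $\epsilon$, with probability $1-\delta$. The implied constant is absolute.
\end{lem}

\begin{proof}[Proof Sketch of Thm.~\ref{thm:known}]
Duels remove the items that are far from optimal, at a cost independent of $\epsilon$. For the remaining items, the definition of $\kappa_k$ lets us take $b_j=\sqrt{2\kappa_k/j}$ in Lem.~\ref{lem:design}, and Lem.~\ref{lem:est} gives the upper bound. The lower bound hides one better item in the extremal set $P$. Complete proofs of the theorem and both lemmas are in Appendix~\ref{app:gen}.
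\end{proof}

\section{$r$-Low-Rank Choice Model}

We now let the correlation matrix be unknown and of rank $r$. The learner knows $r$ and $\lambda$.

\subsection{Algorithm: Sample Complexity Bound}\label{sec:ub}

{\bf Main ideas:} (1) Pairs and triples give a coarse estimate $\theta^0$, at a cost independent of $\epsilon$. (2) Items with nearly equal loadings are cheap to compare, so we may reduce to a separated set. (3) Every large separated set has a subset whose plays are decided by very small margins. (4) Adding frame items to such a subset makes it sensitive to each loading as well as each score. Lem.~\ref{lem:design} then turns these subsets into a design for learning scores and loadings together.

The feedback is unchanged by a \emph{similarity} $(\mu_a,v_a)\mapsto(\rho\mu_a+t,\ \rho Ov_a+u)$, where $\rho>0$ and $O$ is orthogonal. We remove this freedom as follows. Given $\theta^0\in\Theta_\lambda$ with frame $Z=\{z_0,\dots,z_r\}$, choose orthonormal axes so that $v^0_{z_i}-v^0_{z_0}$ lies in the span of the first $i$ axes and has positive $i$th coordinate. \emph{Freeze} $\mu_{z_0}$, $v_{z_0}$, $v_{z_1}$, and the last $r-i$ coordinates of each $v_{z_i}$. A parameter is \emph{aligned} if its frozen coordinates agree with those of $\theta^0$.

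In Algorithm~\ref{alg}, $C_1$ is the constant of Lem.~\ref{lem:cal} below, and $c_0=c_0(r,\lambda)$ is sufficiently small. Each call to Knockout or Lem.~\ref{lem:est} is allowed failure probability $\delta/(6n)$.

\begin{algorithm}[h]
\caption{Low-Rank Preference Bandits}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $n,r,\lambda,\epsilon,\delta$. If $n$ is below a constant $n_0(r,\lambda)$, return the result of Knockout.
\STATE {\bf Initialize:} $\ell\gets n^{-2/(r+1)}$, $\eta\gets1/n$, $\Delta\gets c_0n^{-18}$.
\STATE Play each pair and triple $\lceil C\Delta^{-2}\log(n/\delta)\rceil$ times. Choose $\theta^0\in\Theta_\lambda$ matching all winning frequencies to within $\Delta/2$, and a frame $Z$ of $\theta^0$. If there is no such $\theta^0$, return any item.
\STATE Keep as candidates the items with $\mu^0_a\ge\max_b\mu^0_b-2C_1\Delta$. Raise their reference scores to $\max_b\mu^0_b$.
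\STATE Tile $\R^r$ by cubes of side $\ell$. In each cube, run Knockout with accuracy $\epsilon/3$ and $D=C\ell$ on the candidates whose reference loadings lie there.
\STATE Split the champions into $2^r$ classes by the parities of the indices of their cubes.
\FOR{each nonempty class $P$}
\STATE Let $\cJ$ be the unfrozen coordinates of $P\cup Z$. Let $\cS$ be the subsets of $P\cup Z$ that are $\ell$-separated under $\theta^0$. Choose $\pi$ minimizing $\max_i(M_\pi^{-1})_{ii}$.
\STATE Estimate the free coordinates to within $\lambda\epsilon/6$ by Lem.~\ref{lem:est}, on the box of radius $5C_1\Delta$ around $\theta^0$. Retain the item of $P$ with the largest estimated score.
\ENDFOR
\STATE {\bf Output:} the result of Knockout on the retained items, with accuracy $\epsilon/3$ and $D=2$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Alg.~\ref{alg}: Correctness and Sample Complexity]\label{thm:main}
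Let $r\ge6$ and $k=n$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-PAC on $\Theta_\lambda$ and makes at most
\[
C\left(\frac{n^{1-4/(r+1)}}{\epsilon^2}+n^{O(1)}\right)\log\frac n\delta
\]
queries. Here $C=C(r,\lambda)$, and the exponent $O(1)$ is an absolute constant.
\end{thm}

\begin{rem}[Known correlations]\label{rem:known}
If $\Sigma$ is known, neither a frame nor bounded scores are needed. For $r\ge3$, every $\Sigma$ of rank at most $r$ with distinct loadings satisfies $\kappa_n(\Sigma)\le C(r)\,n^{1-4/(r+1)}$ (Appendix~\ref{app:peel}), and Thm.~\ref{thm:known} applies. For comparison, $\cI(\{a,b\})=2/(\pi d_{ab}^2)$, so evenly spread loadings have $\kappa_2(\Sigma)\ge c\,n^{1-2/(r-1)}$. For large $r$, large subsets thus double the exponent of the saving that duels can guarantee.
\end{rem}

\begin{proof}[Proof Sketch of Thm.~\ref{thm:main}]
{\bf Correctness.} The pre-processing step places a similar copy of the true instance in a small box around $\theta^0$.

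\begin{lem}[Pre-processing]\label{lem:cal}
Let $r\ge2$ and $\theta^0\in\Theta_\lambda$, with frame $Z$.

(a) Suppose that $\theta\in\Theta_\lambda$ and that its winning probabilities on all pairs and triples are within $\Delta\le c$ of those of $\theta^0$. Then a similarity with scale $\rho\ge\lambda$ maps $\theta$ to an aligned $\theta'$ with $\|\theta'-\theta^0\|_\infty\le C_1\Delta$.

(b) If $f$ vanishes on the frozen coordinates, then for each item $a$ we have $|f_a|\le C\max|Dp_b(S)[f]|$. The maximum is over the $(\lambda^2/4)$-separated sets $S\subseteq Z\cup\{a\}$ and over $b\in S$.
\end{lem}

Lem.~\ref{lem:est} applies on this box. Each of the three selection stages then loses at most $\epsilon/3$.

{\bf Sample complexity.} The geometric core of the proof is the next lemma. By \eqref{eq:der}, the sum appearing in it measures how often a play ends in a near tie. We find $S$ by repeatedly deleting any item that contributes much to the expected maximum.

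\begin{lem}[Peeling]\label{lem:peel}
Let $r\ge2$, and let $A$ be an $\ell$-separated set of $m$ items with equal scores and unit loadings. Let $U\subseteq B(0,R)$ be a unit ball at distance at least $1$ from each line $\R v_a$, $a\in A$. If $m\ell\ge C$, then some $S\subseteq A$ satisfies
\[
\sum_{\{a,b\}\subseteq S}\frac{|F_{ab}(S)\cap U|}{d_{ab}}\ge c\,(m\ell)^{2/(r-1)} .
\]
The constants depend only on $r$ and $R$.
\end{lem}

A change of loading helps an item for some $g$ and hurts it for others, so its effects can cancel each other or offset a change of score. Inclusion--exclusion over frame items isolates a region in which the change has a single sign. Write $D_ap_a(S)[\psi]$ for \eqref{eq:der} with $f_a=\psi$ and all other $f_b=0$.

\begin{lem}[Single-item perturbations are visible]\label{lem:single}
Let $\theta^0\in\Theta_\lambda$ have frame $Z$. Let $A\subseteq[n]\setminus Z$ be an $\ell$-separated set of $m$ items with equal scores, where $\ell\le c$ and $m\ell\ge C$. For any affine functions $(\psi_a)_{a\in A}$ of norm $1$, there is an $\ell$-separated $S\subseteq A\cup Z$ with
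\[
\sum_{a\in S\cap A}|D_ap_a(S)[\psi_a]|\ge c\,(m\ell)^{2/(r-1)} .
\]
\end{lem}

A dimension count reduces quiet families to single-item perturbations.

\begin{lem}\label{lem:bj}
For $\cJ,\cS,\eta$ as in Algorithm~\ref{alg}, the hypothesis of Lem.~\ref{lem:design} holds with $b_j=C(j\ell)^{-2/(r-1)}$.
\end{lem}

The design therefore costs about $n(n\ell)^{-4/(r-1)}/\epsilon^2$, while the knockouts cost about $n\ell^2/\epsilon^2$. Our choice of $\ell$ balances the two. Complete proofs are in Appendix~\ref{app:ub}.
\end{proof}

\subsection{$r$-Low-Rank: Lower Bound}\label{sec:lb}

\begin{thm}[Performance limit]\label{thm:lb}
Let $r\ge2$, $n\ge r+1$, $\lambda\le1/r$ and $\epsilon\le c\,n^{-2/(r-1)}$. Every $(\epsilon,\delta)$-PAC algorithm on $\Theta_\lambda$ that plays subsets of size at most $k$ has sample complexity at least
\[
\frac c{\epsilon^2}\max\Big\{n^{1-4/(r-1)},\ \frac{n^{1-3/(r-1)}}k\Big\}\log\frac1{4\delta},
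\]
where $c=c(r)$. This holds even if the loadings are known.
\end{thm}

\begin{proof}[Proof Sketch of Thm.~\ref{thm:lb}]
Take $d$-separated loadings with $d\approx n^{-1/(r-1)}$, and raise one of $n$ equal scores by $\epsilon$. Every winning probability changes by a factor $1+O(\epsilon/d^2)$, and the raised item gains probability $O(\epsilon/d)$. These two facts bound the information in any query. The complete proof is in Appendix~\ref{app:lb}.
\end{proof}

Combining Thms.~\ref{thm:main} and~\ref{thm:lb} gives the following.

\begin{cor}[The rate and the role of subset size]\label{cor:sep}
Fix $r\ge6$, $\lambda\le1/r$ and $\delta=1/8$. Let $T_k(\epsilon)$ be the optimal sample complexity on $\Theta_\lambda$ with subsets of size at most $k$, and let $\Gamma_k=\limsup_{\epsilon\to0}\epsilon^2T_k(\epsilon)$. Then
\[
c\,n^{1-4/(r-1)}\le\Gamma_n\le C\,n^{1-4/(r+1)}\log n,\qquad
\frac{\Gamma_k}{\Gamma_n}\ge\frac{c\,n^{(r-7)/(r^2-1)}}{k\log n}.
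\]
\end{cor}

\section{Conclusion and Future Work}

Rank $r$ lowers the high-accuracy cost of best-item identification by a factor $n^{4/r+O(1/r^2)}$. On nondegenerate instances the learner obtains this saving without knowing the correlations. For $r\ge8$ it must play polynomially large subsets to do so.

{\bf Future Works.} For fixed $r$, the exponent of the saving remains open between $4/(r+1)$ and $4/(r-1)$. We do not know whether the frame can be dispensed with when $\Sigma$ is unknown, or what the exact trade-off is for intermediate $k$. Our pre-processing cost is a polynomial of high degree, which we have not tried to optimize. Making it nearly linear would extend the rate to moderate $\epsilon$.

\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Proof of Lemma~\ref{lem:walls}}\label{app:walls}

Three loadings in $S$ lie on a circle of radius at most $1$. An altitude of a triangle is the product of the two adjacent sides divided by the circumdiameter. So all altitudes are at least $\ell^2/2$ under $\theta^0$, and no three loadings are collinear anywhere in the box. In particular, the set where three items tie has zero surface measure.

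(a) The function $H=\max_{a\in S}X_a$ is piecewise affine, and $|\nabla H|=1$ almost everywhere. Its normal derivative jumps by $d_{ab}$ across $F_{ab}$. Let $\chi=(1+|g|)\varphi$. The divergence theorem on each cell gives
\[
\sum_{\{a,b\}}d_{ab}\int_{F_{ab}}\chi=-\int_{\R^r}\ip{\nabla\chi}{\nabla H}\le\int_{\R^r}|\nabla\chi|\le C .
\]

(b) The cell $K_a$ is the intersection of the half-spaces $\{X_a-X_b\ge0\}$. Moving one half-space at a time gives the terms of \eqref{eq:der} as partial derivatives. It remains to prove their continuity with the stated bound.

Put $e=(v_a-v_b)/d_{ab}$, $t=(\mu_a-\mu_b)/d_{ab}$ and $\tilde g=g-\ip ge e-te$. The terms in question have the form
\[
\frac{\phi(t)}{d_{ab}}\,\E\Big[\psi(\tilde g)\prod_{b'\in S\setminus\{a,b\}}\mathbf 1\{Y_{b'}\ge0\}\Big],\qquad Y_{b'}=(X_a-X_{b'})(\tilde g),
\]
where $\psi$ is the constant $1$ or a coordinate function. Move the parameter from $\theta^0$ to $\theta$.
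\begin{itemize}
\item The prefactor is at most $C/\ell$ and changes by at most $C\Delta/\ell^3$.
\item The $L^2$ norm of $\tilde g$ is at most $C/\ell$. Both $\tilde g$ and $Y_{b'}$ change by at most $C\Delta/\ell^2$ in $L^2$.
\item The Gaussian variable $Y_{b'}$ has standard deviation equal to the altitude from $v_{b'}$, hence at least $c\ell^2$. It changes sign only if $|Y_{b'}|\le\sqrt\Delta$ or its change exceeds $\sqrt\Delta$. This has probability at most $C\sqrt\Delta/\ell^2$.
\end{itemize}
By a union bound and Cauchy--Schwarz, each term changes by at most $C\sqrt n\,\ell^{-3}\Delta^{1/4}$. The same estimates apply around every point of the box, which proves continuity. Summing over $b$ and $\psi$ gives the bound on the gradient. Finally, $\|\nabla p_a\|_1\le Cn\ell^{-2}$ on the box, which gives the bound on $p_a$. \qed

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:design}}

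Suppose that a nonzero $f\in\R^{\cJ}$ lies in the kernel of every $Q_S$. Then the scalars $x_i=tf_i$ are quiet for all $t$, which contradicts $|x_i|\le b_1$. Hence $M_\pi$ is invertible for the uniform $\pi$. The function $\max_i(M_\pi^{-1})_{ii}$ tends to infinity as $M_\pi$ becomes singular, so it attains a minimum $N_*$. Let $M$ be the matrix at a minimizer.

The derivative of $(M_\pi^{-1})_{ii}$ towards the point mass at $S$ is $(M^{-1}-M^{-1}Q_SM^{-1})_{ii}$. The first-order condition for a maximum of finitely many smooth functions gives a probability vector $\omega$, supported on the indices with $(M^{-1})_{ii}=N_*$, for which the $\omega$-average of these derivatives is nonnegative for every $S$. With $\Omega=\mathrm{diag}(\omega)$, this reads
\[
\tr(Q_SM^{-1}\Omega M^{-1})\le N_*\qquad\text{for all }S\in\cS .
\]
In other words, the rows $x_i$ of $M^{-1}\Omega^{1/2}/\sqrt{N_*}$ form a quiet family. The matrix with rows $\sqrt{\omega_i}\,x_i$ is $B=\Omega^{1/2}M^{-1}\Omega^{1/2}/\sqrt{N_*}$. It is positive semidefinite and has trace $\sqrt{N_*}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its eigenvalues, padded with zeros.

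For $j\le\mathrm{rank}(B)$, choose $J$ of size $j$ maximizing the volume of the parallelepiped spanned by $(x_i)_{i\in J}$. Fix $i\in J$, and let $L$ be the span of the other $j-1$ vectors. By maximality, no vector of the family is farther from $L$ than $x_i$. The Eckart--Young theorem then gives
\[
\dist(x_i,L)^2\ge\sum_{i'\in\cJ}\omega_{i'}\dist(x_{i'},L)^2\ge\sum_{h\ge j}\sigma_h^2\ge j\,\sigma_{2j-1}^2 .
\]
So $\sigma_{2j-1}\le\sep(J)/\sqrt j\le b_j/\sqrt j$. For $j>\mathrm{rank}(B)$ we have $\sigma_{2j-1}=0$. Therefore
\[
\sqrt{N_*}=\sum_h\sigma_h\le2\sum_j\sigma_{2j-1}\le2\sum_j\frac{b_j}{\sqrt j},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

Define
\[
\xi(S,a)=\frac{M_\pi^{-1}\nabla p_a(S)}{p_a(S)+\eta},\qquad G(\theta)=\E_{S\sim\pi}\sum_{a\in S}p_a(S;\theta)\,\xi(S,a).
\]
Then $DG(\theta^0)=I$, and $\E_\pi\sum_a(p_a(S)+\eta)\xi_i(S,a)^2=(M_\pi^{-1})_{ii}\le N$. Cauchy--Schwarz gives $\E_\pi\sum_a|\xi_i(S,a)|\le\sqrt{nN/\eta}$. So on the box every row of $DG-I$ has $\ell_1$ norm at most $1/2$. Since the box is convex,
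\[
\|G(\theta)-G(\theta')\|_\infty\ge\tfrac12\|\theta-\theta'\|_\infty
\]
for any two of its points.

Let $\theta$ be the true parameter. If $a$ is the observed winner of $S\sim\pi$, then $\xi(S,a)$ has mean $G(\theta)$, and each coordinate has variance at most $N$. With the stated number of queries, the coordinatewise median-of-means estimate $y$ satisfies $\|y-G(\theta)\|_\infty\le\epsilon/4$ with probability $1-\delta$. Return a point $\hat\theta$ of the box minimizing $\|y-G(\hat\theta)\|_\infty$. Then $\|G(\hat\theta)-G(\theta)\|_\infty\le\epsilon/2$, and hence $\|\hat\theta-\theta\|_\infty\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}

{\bf Upper bound.} Write $\kappa=\kappa_k(\Sigma)$ and $N=8\kappa(1+\log n)^2$. Let $\theta^0$ have all scores zero, and let $\eta=\min_{a\in S\subseteq[n]}p_a(S)>0$. By Lem.~\ref{lem:walls}(b), there is $\Delta>0$, independent of $\epsilon$, such that the box conditions of Lem.~\ref{lem:est} hold within distance $\Delta$ of $\theta^0$.

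Let $\gamma=\Phi(\Delta/2)-1/2$, and estimate all pairwise probabilities with error less than $\gamma/2$. Discard every item that loses to some item with frequency at least $(1+\gamma)/2$. The cost is independent of $\epsilon$. With probability $1-\delta/2$, the remaining set $P$ contains a best item and all its scores are within $\Delta$ of the best. If $|P|=1$ we are done. Otherwise pick $o\in P$ and shift the scores so that $\mu_o=0$. Let $\cJ$ be the scores of $P\setminus\{o\}$, and let $\cS$ be the subsets of $P$ of size at most $k$.

Let $x$ be quiet and $|J|=j\ge2$. By the definition of $\kappa$, some $S\subseteq J$ in $\cS$ has $\cI(S)\ge j/\kappa$. For $a\in S$, the vector $Dp_a(S)[x]$ is $q_a(S)x_a$ plus a combination of the other vectors of $J$. Its norm is thus at least $q_a(S)\sep(J)$. Since $p_a(S)+\eta\le2p_a(S)$, quietness gives $\sep(J)^2\le2\kappa/j$. If $J=\{a\}$, use $S=\{a,o\}$. Both of its derivatives have norm $q_a(S)|x_a|$, and $\cI(S)\ge2/\kappa$, so $|x_a|^2\le\kappa$.

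Lem.~\ref{lem:design} with $b_j=\sqrt{2\kappa/j}$ now gives a design of value at most $N$. Estimate the scores to within $\epsilon/3$ by Lem.~\ref{lem:est}, and return the item with the largest estimate.

{\bf Lower bound.} We use Lemma~1 of \citet{KCG16}. Consider two instances whose feedback laws $p(S),p'(S)$ are mutually absolutely continuous. Let an algorithm stop almost surely, having played $S$ a total of $N_S$ times. Then every event $\mathcal E$ determined at stopping satisfies
\[
\sum_S\E[N_S]\KL(p(S)\,\|\,p'(S))\ge\mathrm{kl}\big(\Pr(\mathcal E),{\Pr}'(\mathcal E)\big),
\]
where $\mathrm{kl}$ is the binary relative entropy.

For $|P|\ge2$, take the null instance with scores $0$ on $P$ and $-\infty$ elsewhere. For $a\in P$, let $p^{(a)}$ be the feedback law after raising $\mu_a$ to $\epsilon$. Under $p^{(a)}$, a PAC algorithm returns $a$ with probability at least $1-\delta$. Under the null, all but at most one item are returned with probability at most $1/2$. We have $\mathrm{kl}(1/2,1-\delta)\ge\frac12\log\frac1{4\delta}$. Summing over these items shows that the expected number $T$ of queries under the null satisfies
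\begin{equation}\label{eq:com}
T\cdot\max_{S\subseteq P,\,|S|\le k}\ \sum_{a\in S}\KL\big(p(S)\,\|\,p^{(a)}(S)\big)\ge\frac{|P|}4\log\frac1{4\delta}.
\end{equation}

For $a\ne b$, the derivatives $\partial p_b/\partial\mu_a$ are nonpositive, and their sum over $a\neq b$ is $-q_b$. Hence $\sum_a(\partial p_b/\partial\mu_a)^2\le2q_b^2$. As $\epsilon\to0$, the sum in \eqref{eq:com} is therefore
\[
\frac{\epsilon^2}2\sum_{a,b\in S}\frac{(\partial p_b/\partial\mu_a)^2}{p_b}+o(\epsilon^2)\le\epsilon^2\big(\cI(S)+o(1)\big).
\]
Choosing $P$ to attain $\kappa$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:ub}}\label{app:ub}

\subsection{Proof of Theorem~\ref{thm:main}}

For $n<n_0$ the Knockout bound suffices. So assume that $n\ge n_0$, which makes $\ell$ smaller than any required constant.

{\bf Sample complexity.} By Lems.~\ref{lem:design} and~\ref{lem:bj}, each design has value at most
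\[
C\ell^{-4/(r-1)}\Big(\sum_{j\le(r+1)n}j^{-1/2-2/(r-1)}\Big)^2\le Cn\,(n\ell)^{-4/(r-1)}=Cn^{1-4/(r+1)}=:N .
\]
Here we used $1/2+2/(r-1)<1$, which holds because $r\ge6$. The at most $2^r$ designs cost $CN\epsilon^{-2}\log(n/\delta)$ queries. The knockouts in the cubes cost $Cn(1+\ell^2/\epsilon^2)\log(n/\delta)$, and $n\ell^2=n^{1-4/(r+1)}$. The final knockout costs $C\epsilon^{-2}\log(n/\delta)$. Pre-processing costs $Cn^3\Delta^{-2}\log(n/\delta)=Cn^{39}\log(n/\delta)$. These bounds hold whatever feedback is observed.

{\bf Correctness.} With probability $1-\delta/2$, all frequencies in the pre-processing step are within $\Delta/2$ of their means. Then $\theta^0$ exists, and Lem.~\ref{lem:cal}(a) gives an aligned similar copy $\theta'$ of the true instance within $C_1\Delta$ of $\theta^0$. So a best item is a candidate. After the reference scores are raised, shift all scores of $\theta'$ to make it aligned again. Now $\|\theta'-\theta^0\|_\infty\le5C_1\Delta$, and $\theta^0$ is still in $\Theta_\lambda$.

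Since $\rho\ge\lambda$, true distances within a cube are at most $(\sqrt r\,\ell+C\Delta)/\lambda\le C\ell$. So the knockouts are valid. Since $\ell^{-3}\le n$, the bound of Lem.~\ref{lem:walls}(b) on our box is at most $Cn^3\Delta^{1/4}=Cc_0^{1/4}n^{-3/2}$. As $\eta=1/n$ and $N\le Cn$, the conditions of Lem.~\ref{lem:est} hold for small $c_0$. The feedback has the same law under $\theta'$ as under the true instance, so the lemma estimates the scores of $\theta'$ to within $\lambda\epsilon/6$. In true scores, the retained item of each class is thus within $\lambda\epsilon/(3\rho)\le\epsilon/3$ of the best of its class.

Each of the two knockout stages loses less than $\epsilon/3$, so the output is $\epsilon$-optimal. There are at most $3n$ subroutine calls, so the total failure probability is at most $\delta$. \qed

\subsection{Technical Lemmas for Thm.~\ref{thm:main}}

\subsubsection{Proof of Lemma~\ref{lem:peel} and Remark~\ref{rem:known}}\label{app:peel}

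{\bf Choosing $S$.} For nonempty $S$, let $W(S)=\E\max_{a\in S}\ip{v_a}g$, so that $0\le W(S)\le\sqrt r$. Start from $S=A$. As long as deleting some item lowers $W$ by more than $\sqrt r/(m-1)$, delete it. This cannot happen $m-1$ times, so the process stops with $|S|\ge2$. Put $Y_a(g)=\min_{b\in S\setminus\{a\}}\ip{v_a-v_b}g$. For every $a\in S$,
\begin{equation}\label{eq:peel}
\E\max\{Y_a,0\}=W(S)-W(S\setminus\{a\})\le\frac{\sqrt r}{m-1}.
\end{equation}

{\bf All cells are thin in $U$.} Suppose that $K_a\cap U$ contains a ball $B(u,w)$. By separation, $Y_a\ge\ell w/2$ on $B(u,w/2)$. The function $Y_a$ is superadditive and positively homogeneous, and $Y_a(u),Y_a(v_a)\ge0$. Hence $Y_a\ge\ell w/2$ on
\[
B(u,w/2)+[0,1]u+[0,1]v_a .
\]
The parallelogram spanned by $u$ and $v_a$ has area $\dist(u,\R v_a)\ge1$. So the displayed set has volume at least $cw^{r-2}$. It lies in $B(0,2R+1)$, where $\varphi\ge c$. By \eqref{eq:peel}, $\ell w^{r-1}\le C/m$. Thus every $K_a\cap U$ has inradius at most $w_0=C(m\ell)^{-1/(r-1)}$.

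{\bf The walls are large.} The volume of a convex body is at most its inradius times its surface area. Indeed, the volume is the integral of the surface areas of the inner parallel bodies, and surface area is monotone on convex bodies. Summing over the cells gives
\[
|U|\le w_0\Big(|\partial U|+2\sum_{\{a,b\}}|F_{ab}\cap U|\Big).
\]
When $m\ell$ is large, $w_0$ is small, and we get $\sum|F_{ab}\cap U|\ge c/w_0$. On the other hand, Lem.~\ref{lem:walls}(a) gives $\sum d_{ab}|F_{ab}\cap U|\le C$. By Cauchy--Schwarz,
\[
\sum_{\{a,b\}}\frac{|F_{ab}\cap U|}{d_{ab}}\ge\frac{\big(\sum|F_{ab}\cap U|\big)^2}{\sum d_{ab}|F_{ab}\cap U|}\ge\frac c{w_0^2},
\]
which proves the lemma. \qed

\medskip
{\bf Proof of Remark~\ref{rem:known}.} Let $|P|=m\ge2$ and $\ell=m^{-2/(r+1)}$. It suffices to find $S\subseteq P$ with $\cI(S)\ge c/\ell^2$. If $m$ is bounded, or if some pair is at distance less than $\ell$, a pair will do. Otherwise pass to a constant fraction of $P$ whose loadings are within $1/10$ of one unit vector $v_*$. Let $U$ be the unit ball centred at $3e$, for a unit vector $e\perp v_*$. Cauchy--Schwarz, \eqref{eq:der} and Lem.~\ref{lem:peel} give a set with
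\[
\cI(S)\ge\Big(\sum_aq_a(S)\Big)^2\ge c(m\ell)^{4/(r-1)}=c/\ell^2 ,
\]
as required. \qed

\subsubsection{Proof of Lemma~\ref{lem:single}}

All quantities refer to $\theta^0$. Let $c_1>0$ be a small constant. After replacing $A$ by a constant fraction of itself, we may assume that all its loadings are within $c_1$ of the loading $v_*$ of one item $*\in A$.

{\bf Coordinates from the frame.} One barycentric coordinate of $v_*$ in the frame simplex is at least $1/(r+1)$. Omit the corresponding frame item, and for this proof call the others $z_1,\dots,z_r$. Together with $v_*$, their loadings span a simplex of volume at least $c$. So the matrix with rows $v_*-v_{z_i}$ has bounded inverse. For small $c_1$ we have $d_{az_i}\ge c$ for all $a\in A$. Since $\ell\le c$, the set $A\cup\{z_1,\dots,z_r\}$ is $\ell$-separated.

For small $c_1$ and each $a\in A$, the functions $y^a_i=X_a-X_{z_i}$ are affine coordinates on $\R^r$, and their coefficients are bounded. So we can write
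\[
\psi_a=\alpha_a+\sum_{i=1}^r\beta_{ai}\,y^a_i,\qquad|\alpha_a|+\sum_i|\beta_{ai}|\ge c .
\]
Replacing $\psi_a$ by $-\psi_a$ if necessary, assume that $\alpha_a\ge0$. Pass to a further $2^{-r}$ fraction of $A$ on which $\tau_i\beta_{ai}\ge0$ for common signs $\tau_i\in\{\pm1\}$. Then $\psi_a\ge0$ on the orthant
\[
O_a=\{g:\tau_iy_i^a(g)>0\text{ for all }i\}.
\]

{\bf Choosing $U$.} The point at which $\tau_iy_i^*=10$ for all $i$ has norm at most $C$. On the ball of radius $4$ around it, $\tau_iy^*_i\ge2$. This ball contains a unit ball $U$ at distance at least $2$ from $\R v_*$. The bound on the position of $U$ does not depend on $c_1$. So for small $c_1$ and every $a\in A$, we have $\dist(U,\R v_a)\ge1$ and $\tau_iy_i^a\ge1$ on $U$. In particular, $U\subseteq O_a$ and $\psi_a\ge c$ on $U$. Let $S_0\subseteq A$ be the set given by Lem.~\ref{lem:peel} for this $U$.

{\bf Inclusion--exclusion.} Let $Z_\pm=\{z_i:\tau_i=\pm1\}$. For $Z'\subseteq Z_-$, put $S_{Z'}=S_0\cup Z_+\cup Z'$. For $a,b\in S_0$, the wall $F_{ab}(S_{Z'})$ is the part of $F_{ab}(S_0)$ where $y_i^a\ge0$ for all $z_i\in Z_+\cup Z'$. So \eqref{eq:der} gives, for $a\in S_0$,
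\[
\sum_{Z'\subseteq Z_-}(-1)^{|Z'|}D_ap_a(S_{Z'})[\psi_a]=\sum_{b\in S_0\setminus\{a\}}\frac1{d_{ab}}\int_{F_{ab}(S_0)\cap O_a}\psi_a\varphi\ +\ E_a ,
\]
where $E_a$ collects the walls between $a$ and frame items. We have $1/d_{az_i}\le Cd_{az_i}$ and $|\psi_a(g)|\le1+|g|$. Applying Lem.~\ref{lem:walls}(a) to each $S_{Z'}$ gives $\sum_a|E_a|\le C$. The displayed integrands are nonnegative on $O_a$ and at least $c$ on $U$. Summing over $a\in S_0$ gives
\[
\sum_{Z'\subseteq Z_-}\sum_{a\in S_0}|D_ap_a(S_{Z'})[\psi_a]|\ge c(m\ell)^{2/(r-1)}-C .
\]
When $m\ell$ is large enough, one of the at most $2^r$ sets $S_{Z'}$ has the required property. \qed

\subsubsection{Proof of Lemma~\ref{lem:bj}}

Each parity class $P$ is $\ell$-separated under $\theta^0$, and its reference scores are equal. Let $x$ be quiet, and set $x_i=0$ on frozen coordinates. Since $\eta=1/n$, Cauchy--Schwarz gives
\begin{equation}\label{eq:l1}
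\sum_{a\in S}|Dp_a(S)[x]|\le\sqrt2\qquad(S\in\cS).
\end{equation}
Apply Lem.~\ref{lem:cal}(b) to the perturbations $(\ip{x_i}u)_i$, for unit vectors $u$. As $\ell\le\lambda^2/4$, this shows that $|x_i|\le C$ for all $i$. It proves the claim when $j\ell$ is bounded. So let $|J|=j$ with $j\ell$ large, and let $s=\sep(J)>0$.

{\bf A subspace $L$ is within distance $s/2$ of at most $2\dim L$ of the vectors $x_i$, $i\in J$.} Let $J'$ be the set of indices in question. By the definition of $\sep$, there are dual vectors $w_i$ with $\ip{w_i}{x_{i'}}=\mathbf 1\{i=i'\}$ and $|w_i|\le1/s$. Split each $x_{i'}$ into its components in $L$ and $L^\perp$. This writes the identity matrix on $J'$ as $B_1+B_2$, where $B_1$ has rank at most $\dim L$. The matrix $B_2$ is a product of two matrices of Frobenius norm at most $\sqrt{|J'|}/s$ and $\sqrt{|J'|}\,s/2$. Its singular values therefore sum to at most $|J'|/2$. But $B_2$ acts as the identity on $\ker B_1$, so at least $|J'|-\dim L$ of them are at least $1$. Hence $|J'|\le2\dim L$.

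{\bf Selecting items.} Each coordinate belongs to one item, its \emph{owner}, and each item owns at most $r+1$ coordinates. Draw $m=\lfloor j/(4r+4)\rfloor-r$ indices $i_1,\dots,i_m$ independently and uniformly from $J$. Let $L_h$ be the span of all vectors belonging to frame items or to owners of draws other than $i_h$. Then $L_h$ is independent of $i_h$, and
\[
\dim L_h\le(r+1)(m+r)\le j/4 .
\]
So $\dist(x_{i_h},L_h)>s/2$ with probability at least $1/2$. Fix an outcome in which this holds for at least $m/2$ draws, and let $A$ be the set of their owners. These owners are distinct and lie outside $Z$, since otherwise $x_{i_h}\in L_h$. Thus $A\subseteq P\setminus Z$ and $|A|\ge cj$.

{\bf Conclusion.} For $a\in A$ with draw $i_h$, choose a unit vector $u_a\perp L_h$ with $\ip{x_{i_h}}{u_a}>s/2$. The perturbation $(\ip{x_i}{u_a})_i$ vanishes on $(A\cup Z)\setminus\{a\}$. At $a$ it is an affine function of norm greater than $s/2$, whose normalization we call $\psi_a$. For every $S\subseteq A\cup Z$ in $\cS$ that contains $a$,
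\[
|Dp_a(S)[x]|\ge|\ip{Dp_a(S)[x]}{u_a}|\ge\frac s2\,|D_ap_a(S)[\psi_a]| .
\]
Lem.~\ref{lem:single} and \eqref{eq:l1} now give $\sqrt2\ge c\,s\,(j\ell)^{2/(r-1)}$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cal}}

Call a triple \emph{fat} if its loadings under $\theta^0$ span a triangle of area at least $\lambda^2/4$. Fat triples are $(\lambda^2/4)$-separated. All altitudes of the frame simplex are at least $2\lambda$, so triples inside $Z$ are fat. Given any line, some frame loading is at distance at least $\lambda$ from it. Consequently,
\begin{equation}\label{eq:fat}
a\notin Z,\ z\in Z,\ d^0_{az}\ge\lambda/2\quad\Longrightarrow\quad\{a,z,z'\}\text{ is fat for some }z'\in Z .
\end{equation}
For each $a$, at most one $z\in Z$ has $d^0_{az}<\lambda/2$.

{\bf Step 1: one fat triple.} Let $\{a,b,b'\}$ be fat, and suppose first that its loadings under $\theta$ are distinct. Put $t_{ab}=(\mu_a-\mu_b)/d_{ab}$. We have $p_a(\{a,b\})=\Phi(t_{ab})$ and $|t^0_{ab}|\le C$, so $|t_{ab}-t^0_{ab}|\le C\Delta$.

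Next, $p_a(\{a,b,b'\})$ is the standard bivariate normal distribution function at $(t_{ab},t_{ab'})$, with correlation equal to the cosine of the triangle's angle at $v_a$. This function is Lipschitz in its two arguments. Its derivative in the correlation is the bivariate density \citep{P54}, which is positive, and is at least $c$ near the reference values. So each angle is within $C\Delta$ of its reference value. By the law of sines, so is each ratio of side lengths.

Suppose instead that $v_a=v_b$. Then $\mu_a=\mu_b$, since otherwise their duel would be deterministic. If $v_{b'}\ne v_a$, then $p_{b'}(\{a,b,b'\})=p_{b'}(\{a,b'\})$. Under $\theta^0$ these two numbers differ by $\Pr(X_b>X_{b'}>X_a)\ge c$, a contradiction. So the three loadings are either distinct or all equal.

If two frame loadings were equal under $\theta$, then all frame loadings would be equal. By \eqref{eq:fat}, all $n$ loadings would then be equal, which contradicts $\theta\in\Theta_\lambda$. Hence every fat triple containing two frame items has distinct loadings.

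{\bf Step 2: the frame.} Rescale $\theta$ by $\rho=d^0_{z_0z_1}/d_{z_0z_1}\ge\lambda$. By Step 1, all distances and score differences in $Z$ are now within $C\Delta$ of their reference values. The same holds for the Gram matrix of the vectors $v_{z_i}-v_{z_0}$. The reference Gram matrix has least eigenvalue at least $c$, so the Cholesky factor is Lipschitz near it. Hence an isometry and a shift of the scores produce an aligned $\theta'$ that is within $C\Delta$ of $\theta^0$ on $Z$.

{\bf Step 3: the other items.} Let $a\notin Z$. By \eqref{eq:fat} and Step 1, we have $|d'_{az}-d^0_{az}|\le C\Delta$ whenever $d^0_{az}\ge\lambda/2$. Using $t_{az}$ for one such $z$ gives $|\mu'_a-\mu^0_a|\le C\Delta$.

If all $r+1$ frame items qualify, subtract the equations for the squared distances from one another. This gives a linear system for $v'_a$ with bounded inverse, so $|v'_a-v^0_a|\le C\Delta$.

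Otherwise one frame item $z$ has $d^0_{az}<\lambda/2$. Then $v_a^0$ is at distance at least $3\lambda/2$ from the hyperplane through the other $r$ frame loadings. The other $r$ distances determine the projection onto this hyperplane and the squared height above it, both to within $C\Delta$. So $v'_a$ is within $C\Delta$ of $v^0_a$ or of its mirror image. In the mirror case $d'_{az}\ge\lambda$, and under $\theta'$ some triple $\{a,z,z'\}$ has bounded parameters and area at least $c$. Step 1, with the roles of $\theta'$ and $\theta^0$ exchanged, gives $|d'_{az}-d^0_{az}|\le C\Delta$. This is a contradiction, which proves (a).

{\bf Step 4: part (b).} Apply Steps 1--3 to $\theta=\theta^0+tf$, for small $t>0$. This parameter is already aligned, so the similarity in Step 2 is the identity. Continuity excludes equal loadings and the mirror case. The remaining estimates do not require unit loadings, and they use only the fat triples in $Z\cup\{a\}$ and their pairs. Therefore
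\[
t|f_a|\le C\max|p_b(S;\theta^0+tf)-p_b(S;\theta^0)|,
\]
with the maximum over these sets. Divide by $t$ and let $t\to0$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Let $d=c\,n^{-1/(r-1)}$. Extend the vertices of a regular inscribed simplex to a maximal $d$-separated subset of the unit sphere. For small $c$, a covering argument shows that it has at least $n$ points. Take $n$ of them, including the simplex, as loadings. The simplex has inradius $1/r$, so all instances below lie in $\Theta_\lambda$. We apply \eqref{eq:com} with $P=[n]$.

Fix $S$ with $2\le|S|\le k$. Let $Y_b(g)=\min_{b'\in S\setminus\{b\}}\ip{v_b-v_{b'}}g$, so that $K_b=\{Y_b\ge0\}$ under the null. Put $s=2\epsilon/d^2$, which the hypothesis on $\epsilon$ makes as small as we need. Since $\ip{v_b-v_{b'}}{v_b}=d_{bb'}^2/2$, we have $Y_b(g+sv_b)\ge Y_b(g)+\epsilon$. Hence
\[
K_b+sv_b\subseteq\{Y_b\ge\epsilon\},\qquad\{Y_b\ge-\epsilon\}\subseteq K_b-sv_b .
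\]
The Gaussian measure of $K_b\pm sv_b$ is $\E[\mathbf 1_{K_b}(g)\,e^{\mp s\ip{v_b}g-s^2/2}]$. As $K_b$ is a cone, $\mathbf 1_{K_b}(g)$ is independent of $|g|$. Using $|\ip{v_b}g|\le|g|$, we find that both measures are within $Cs\,p_b$ of $p_b$. Thus $\Pr(|Y_b|\le\epsilon)\le Cs\,p_b$.

Raising one score by $\epsilon$ changes each winning margin by at most $\epsilon$. So for all $a,b\in S$,
\begin{equation}\label{eq:ratio}
|p^{(a)}_b-p_b|\le Cs\,p_b\le p_b/2 .
\end{equation}
Only item $a$ gains probability, and therefore
\[
\KL(p\,\|\,p^{(a)})\le\sum_b\frac{(p_b-p^{(a)}_b)^2}{p_b^{(a)}}\le Cs\sum_b|p_b-p_b^{(a)}|=2Cs\,(p_a^{(a)}-p_a).
\]

We bound the sum of the gains in two ways. First, \eqref{eq:ratio} gives $\sum_a(p^{(a)}_a-p_a)\le Cs$. Second, $p_a^{(a)}-p_a=\Pr(-\epsilon\le Y_a<0)$. Every point of this event lies in the convex set $\{Y_a\ge-\epsilon\}$, within distance $\epsilon/d$ of its boundary. Every convex set has Gaussian surface area at most $C$, because its boundary inside a ball has no more area than the ball's own boundary. Integrating over the inner parallel sets gives $p_a^{(a)}-p_a\le C\epsilon/d$, so the gains sum to at most $Ck\epsilon/d$. Altogether,
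\[
\sum_{a\in S}\KL\big(p(S)\,\|\,p^{(a)}(S)\big)\le C\epsilon^2\min\{d^{-4},\,kd^{-3}\}.
\]
By \eqref{eq:com}, we get $T\ge c\,n\epsilon^{-2}\max\{d^4,d^3/k\}\log\frac1{4\delta}$. Substituting the value of $d$ proves the theorem. \qed

\end{document}
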